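# Uncomputable optimal plans in robust countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite truncations of a robust countably infinite linear program are known to converge in value and, along a subsequence, in solution. The extent to which this convergence can be made algorithmic is examined. A sharp threshold is established for robust dynamic resource allocation with computable rational data. If at most one resource can be carried from each period to the next, some optimal plan is computable. If two can be carried, there are instances in which no algorithm, even a randomized one, produces an optimal plan with positive probability. With more carried resources, this happens for data of period two. Finally, the $[0,1]$-valued functions that arise as the robust value of a stationary discounted program with rational data, as its uncertainty budget varies, are characterized.

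## 1 Introduction

Planning over an unbounded horizon leads to countably infinite linear programs (CILPs). Ghate [7] extended the budgeted uncertainty model of Bertsimas and Sim [4] to CILPs and proposed solving the robust problem through finite truncations. Theorem 5.2 of [7] states that, when every row has finite support, the truncated values converge to the optimal value and a subsequence of truncated solutions converges to an optimal solution. The theorem is applied there to a dynamic resource allocation problem from [8]. It gives neither a rate nor a rule for choosing the subsequence. We ask whether these can be supplied.

The literature on planning horizons has long recognized that multiple optima obstruct the convergence of truncated solutions [2, 15]. Horizon bounds are available for structured models such as single-product production planning [16]. However, the failure of a stopping rule leaves open whether another algorithm, perhaps tailored to the instance, can print an optimal plan. The known unsolvability results for finite linear programs [5, 10] do not settle this either, since they concern uniform algorithms for real coefficients. Effectively closed convex sets without computable points exist in the Hilbert cube, though not in finite dimension [14]. Resource allocation lies between these cases: it has infinitely many variables, but only a fixed number of them link the past to the future.

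Call the largest number of resources that can be carried between two consecutive periods the *width* of an instance. We prove the following.

1. Every instance of width at most one with computable rational data has a computable optimal plan (Theorem 3.3).
2. There is such an instance of width two whose nominal problem has a constant optimal plan, while for every positive budget no optimal plan is computable. Its inventories lie in $[0,1]$. For a prescribed $\eta>0$, it can be built so that any algorithmic prediction of optimal inventories almost surely errs by more than $1/2-\eta$ infinitely often (Theorem 4.4).
3. At a larger width, the same holds with rational data of period two (Theorem 5.2).
4. For general stationary discounted CILPs with rational data, a function of the budget with values in $[0,1]$ is a robust value function exactly when it is nonincreasing, left-continuous and computably approximable from above (Theorem 6.1). Value convergence therefore need not have a computable rate.

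To our knowledge these results are new. In items 2 and 3 the optimal value is a known rational number, and the truncated values converge geometrically. The main hurdle is to keep arbitrarily many past decisions open to later refutation while remembering only two real numbers, subject to convex constraints. We do this with a linear relaxation of a stack.

Several ingredients are borrowed. Lemma 4.3 uses the finite-injury method [17], and excluding randomized algorithms by a majority argument follows Jockusch and Soare [9]. Encoding stacks by affine maps goes back at least to Moore [12], and convex hulls of alternatives to Balas [1]. Monniaux [11] places machine configurations on a parabola to control their convex combinations. Item 3 is a convex, one-dimensional analogue of nonrecursive tilings of the plane [13]. Related decision problems appear in [3, 6]. In particular, termination of linear constraint loops from all initial states was recently shown decidable over the reals [19] and undecidable over the integers [20]. Those results ask whether an infinite trajectory exists, whereas ours are known to exist.

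Section 2 gives the formulation. Sections 3 and 4 treat widths one and two, and Section 5 treats periodic data. Section 6 applies the same tools to value convergence.

## 2 Formulation and computability

A sequence of rational numbers or rational polytopes is *computable* if an algorithm prints its terms exactly. A real plan is *computable* if an algorithm approximates any requested coordinate to any requested accuracy. A *randomized algorithm* may also toss fair coins. We freely use Fourier–Motzkin elimination, which computes projections of rational polytopes and decides quantified statements about rational linear inequalities.

### 2.1 Robust resource allocation

Let $x(t)$, $y(t)$ and $w(t)$ be the vectors of activity levels, carried inventories and purchases in period $t$, with $y(0)=0$. The robust version of the problem in [7, Section 6] is

$$V=\max\ \sum_{t\ge1}\lambda^{t-1}\big(r(t)\cdot x(t)-h(t)\cdot y(t)-c(t)\cdot w(t)\big)$$

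subject to, for every resource $k$ and period $t$,

$$\sum_j a_{kj}(t)x_j(t)+\beta_{kt}(x(t))+y_k(t)-y_k(t-1)-w_k(t)\le b_k(t),$$

$$0\le x(t)\le D(t),\qquad 0\le y(t)\le E(t),\qquad 0\le w(t)\le F(t).$$

For deviations $\hat a_{kj}(t)$ and budget $\Gamma$, the protection function is

$$\beta_{kt}(x)=\max\Big\{\sum_j\hat a_{kj}(t)|x_j|\zeta_j:\ 0\le\zeta_j\le1,\ \sum_j\zeta_j\le\Gamma\Big\}.\tag{1}$$

The nominal problem has $\Gamma=0$. The numbers of activities and resources are finite, $0<\lambda<1$, the data are nonnegative and bounded in $t$, and $\inf_t a_{kj}(t)>0$.

An instance has *computable data* if $\lambda$ is rational and the period data form a computable rational sequence. Its *width* is $\max_t\#\{k:E_k(t)>0\}$.

### 2.2 Truncations

An *$N$-plan* is a feasible choice of decisions for periods $1,\dots,N$. For rational data and budget, the $N$-plans form a rational polytope. Let $V_N$ be their largest profit.

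Fix a rational $C$ such that the discounted profit after period $N$ is always at most $C\lambda^N$ in absolute value. Every $N$-plan extends feasibly by zeros, so

$$V_N\le V\le V_N+C\lambda^N.\tag{2}$$

Consequently, a feasible plan is optimal if and only if

$$\text{its first $N$ periods earn at least } V_N-C\lambda^N\text{ for all large }N.\tag{3}$$

An optimal plan satisfies this inequality for every $N$. The feasible set is compact and profit is continuous in the product topology. Thus the optimal plans form a nonempty compact convex set.

## 3 A computable optimal plan at width one

In this section the data are computable, $\Gamma$ is rational and the width is at most one. We regard $y(t)$ as a scalar. The resource it measures may change with $t$.

Let $f_t(y)$ be the largest profit of a $t$-plan with final inventory $y$. This is a concave piecewise linear function on a rational interval, and its rational description is computable from $t$. Call a $t$-plan *efficient* if it attains $f_t$ at its final inventory. On the same interval, let $g_t(y)$ be the largest discounted profit obtainable after period $t$ from inventory $y$. This function is also concave.

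Let $R_t$ be the interval of values of $y(t)$ in optimal plans. Then $V=\max(f_t+g_t)$, and $R_t$ is the set of maximizers. Every prefix of an optimal plan is efficient. Every efficient $t$-plan ending in $R_t$ extends to an optimal plan.

**Lemma 3.1.** *If $R_t$ is a single point for infinitely many $t$, some optimal plan is computable.*

*Proof.* For $N\ge t$, let $W_{t,N}$ be the set of values of $y(t)$ in $N$-plans that earn at least $V_N-C\lambda^N$. It is a computable rational interval containing $R_t$. By compactness and (2), every neighborhood of $R_t$ contains $W_{t,N}$ for all large $N$.

A *cell* is a set defined by finitely many strict rational bounds on individual coordinates of a plan. A *certificate* for a cell $U$ is a pair $t\le N$ such that $U$ involves only periods up to $t$, and every $y\in W_{t,N}$ is the final inventory of an efficient $t$-plan obeying the bounds of $U$. This condition is decidable. A certified cell contains an optimal plan, because $R_t\subseteq W_{t,N}$.

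Conversely, let $U$ contain an optimal plan $p$. Choose $t$ beyond the periods involved in $U$, with $R_t=\{y^*\}$. If the domain of $f_t$ extends to the right of $y^*$, choose $y^+>y^*$ such that $f_t$ is affine on $[y^*,y^+]$. Mixtures of the prefix of $p$ with an efficient plan ending at $y^+$ are efficient, and they obey the bounds of $U$ when close to that prefix. The same applies on the left. Hence $(t,N)$ is a certificate for large $N$.

We can therefore list exactly the cells containing optimal plans. From this list choose successively tighter cells $U_1,U_2,\dots$, where $U_i$ confines each coordinate of the first $i$ periods to an interval of length at most $2^{-i}$. Optimal plans in these cells converge to a plan that is both optimal and computable. ∎

**Lemma 3.2.** *Let $I_T$ be a compact rational interval, and let $P_t$, $t>T$, be a computable sequence of rational polytopes in $\mathbb R^2$. Call $(y_t)_{t\ge T}$ a path if $y_T\in I_T$ and $(y_{t-1},y_t)\in P_t$ for all $t>T$. If for every $t$ some path has rational $y_t$, then there is a computable rational path.*

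*Proof.* Let $I_t$ be the interval reachable at time $t$ from $I_T$. For rational $y\in I_s$, let $I_t(s,y)\subseteq I_t$ be the interval reachable from $y$ at time $s$. All these intervals are compact, rational and computable.

**Case 1.** For some $(s,y)$, we have $\emptyset\ne I_t(s,y)\ne I_t$ for all $t\ge s$.

The boundary $B_t$ of $I_t(s,y)$ relative to $I_t$ then consists of one or two rational points. Let $t>s$ and $e\in B_t$. Take $p\in I_{t-1}(s,y)$ with $(p,e)\in P_t$. There is an $e'\in I_t\setminus\{e\}$ such that the segment from $e$ to $e'$ meets $I_t(s,y)$ only at $e$. Choose $p'\in I_{t-1}$ with $(p',e')\in P_t$.

For $0<\theta\le1$, convexity gives
$$\big(p+\theta(p'-p),\ e+\theta(e'-e)\big)\in P_t.$$
The first coordinate must therefore lie in $I_{t-1}\setminus I_{t-1}(s,y)$. Letting $\theta\to0$ shows that $p\in B_{t-1}$. The possible choices of $p$ form a convex subset of a finite set, so $p$ is unique.

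Thus the $B_t$ are the levels of an infinite computable tree with at most two nodes per level. It has one or two infinite branches. Fix a node lying on exactly one of them. Beyond this node the branch is computable: whenever there are two children, wait until the subtree of one dies out, as it must by König's lemma. Prefix the branch with a finite rational path to $(s,y)$.

**Case 2.** For every $(s,y)$, some $I_t(s,y)$ is empty or equals $I_t$.

Either alternative persists at all later times. Call $(s,y)$ *good* if the second occurs. Good pairs can be listed. Every rational point on a path is good, so there are good pairs at every time.

Given a good pair $(s,y)$, find $t$ with $I_t(s,y)=I_t$, and then find a good pair $(s',y')$ with $s'>t$. Since $y'\in I_{s'}(s,y)$, linear programming supplies a finite rational path between the two. Start with a rational path to any good pair and repeat this step. ∎

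**Theorem 3.3. Width one.** *Every instance with computable data, rational budget and width at most one has a computable optimal plan.*

*Proof.* By Lemma 3.1 we may assume that $R_t$ has positive length for all $t\ge T$. The concave functions $f_t$ and $g_t$ have constant sum on $R_t$, so both are affine there. Hence $R_t$ lies in a unique maximal interval $L_t$ on which $f_t$ is affine. Let $\pi_t$ be its slope.

We first compute $L_t$. For each of the finitely many slopes $\pi$ of $f_t$, put
$$\Delta_t(\pi)=\max_y\,(f_t(y)-\pi y)+\max_y\,(g_t(y)+\pi y)-V\ \ge 0.$$
If $\Delta_t(\pi)=0$, every point of $R_t$ attains both maxima, so $\pi=\pi_t$. Conversely, for $\pi=\pi_t$ both concave functions are constant near an interior point of $R_t$. They are maximal there, so $\Delta_t(\pi_t)=0$.

Truncation at $N\ge t$ approximates $\Delta_t(\pi)$ within $2C\lambda^N$. We can thus discard slopes with $\Delta_t(\pi)>0$ until only $\pi_t$ remains.

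Now let
$$L_t'=\{y\in L_t:f_t(y)\ge V_t-C\lambda^t\}\supseteq R_t.$$
For $t>T$, let $P_t$ consist of the pairs $(y,y')\in L'_{t-1}\times L'_t$ for which some feasible period-$t$ decision leads from $y$ to $y'$ with discounted profit at least $f_t(y')-f_{t-1}(y)$. Both functions are affine on these intervals, so the $P_t$ form a computable sequence of rational polytopes.

Every optimal plan gives a path starting in $I_T=L'_T$, and every $R_t$, $t\ge T$, contains a rational point. Lemma 3.2 yields a computable rational path $(y_t)$. Choose a rational efficient $T$-plan ending at $y_T$, and compute decisions witnessing each later transition. The first $t$ periods earn at least $f_t(y_t)\ge V_t-C\lambda^t$. The plan is optimal by (3). ∎

The algorithm obtained here depends on finitely many facts about the instance, such as $T$. The next section rules out even such tailored algorithms.

## 4 Unpredictable optimal plans at width two

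Let $0<\eta<1/2$. An instance with storage capacities at most one is *$\eta$-unpredictable* if the following holds for every randomized algorithm that prints rational vectors $\tilde y(1),\tilde y(2),\dots$. With probability one, either its output is finite, or every optimal plan satisfies
$$\|y(t)-\tilde y(t)\|_\infty>\tfrac12-\eta\quad\text{for infinitely many }t.$$
Such an instance has no computable optimal plan. The constant $1/2$ cannot be increased, since predicting $1/2$ for every inventory never errs by more.

### 4.1 Reduction to polyhedral chains

A *chain of dimension $d$* is a sequence of rational polytopes $P_t\subseteq[0,1]^d\times[0,1]^d$ drawn from a finite list. A *trajectory* satisfies $z(0)=0$ and $(z(t-1),z(t))\in P_t$ for all $t\ge1$.

**Lemma 4.1.** *Fix a rational $\lambda\in(0,1)$ and a chain of dimension $d$ that has a trajectory. There is an instance with $2d+1$ resources, width $d$, storage capacities at most one and one uncertain coefficient per period, with these properties.*

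*(a) The data of period $t$ are rational and depend only on $P_t$ and the parity of $t$.*

*(b) The value is $4d/(1-\lambda)$ for every $\Gamma\ge0$, and a constant plan is optimal for $\Gamma=0$.*

*(c) For $\Gamma>0$, the carried inventories of optimal plans are exactly the trajectories.*

*Proof.* List the vertices of $P_t$ as $(\alpha_j,\omega_j)$, $j=1,\dots,n$, with repetitions so that $n$ is independent of $t$. These are the activities. Add activity $0$, with $\alpha_0=\omega_0=0$.

There is one capacity resource, and there are two groups of $d$ resources that exchange the roles "new" and "old" in every period.

| Resource | Supply | Storage capacity | Use per unit of activity $j$ |
|---|---|---|---|
| capacity | $1$ | $0$ | $1$ |
| $k$th new | $2$ | $1$ | $2-\omega_{jk}$ |
| $k$th old | $1$ | $0$ | $1+\alpha_{jk}$ |

Only the capacity use of activity $0$ is uncertain, with deviation $1/2$. There are no purchases or holding costs, and the activity bounds are any fixed rationals at least one. Writing $|\cdot|$ for the sum of coordinates, give activity $j$ the revenue $4d+|\alpha_j|-\lambda|\omega_j|$.

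For a feasible plan, let $z(t)$ be the inventory of the new resources, and put
$$\sigma(t)=1-\sum_jx_j(t),\qquad \alpha(t)=\sum_jx_j(t)\alpha_j,\qquad \omega(t)=\sum_jx_j(t)\omega_j.$$
Set $\sigma(0)=0$ and $\omega(0)=z(0)=0$. The resource constraints become
$$\sigma(t)\ge\tfrac12\min(\Gamma,1)x_0(t),\qquad \alpha(t)\le z(t-1)+\sigma(t)\mathbf 1,\qquad z(t)\le\omega(t)+2\sigma(t)\mathbf 1.$$
Hence $|\alpha(t)|-|\omega(t-1)|\le d\sigma(t)+2d\sigma(t-1)$. The profit is
$$\sum_{t\ge1}\lambda^{t-1}\big[4d(1-\sigma(t))+|\alpha(t)|-|\omega(t-1)|\big]\le\frac{4d}{1-\lambda}-d\sum_{t\ge1}\lambda^{t-1}\sigma(t).$$
It equals $4d/(1-\lambda)$ exactly when $\sigma(t)=0$ and $\alpha(t)=z(t-1)=\omega(t-1)$ for all $t$.

Every trajectory gives such a plan. So does the constant plan that uses only activity $0$, when $\Gamma=0$. When $\Gamma>0$, the equality $\sigma(t)=0$ forces $x_0(t)=0$, and so $(z(t-1),z(t))\in P_t$. ∎

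### 4.2 A convex stack

Let $S=[0,1]^2$ and $0<\varepsilon<1$. For $\theta\in[0,1-\varepsilon]$ and $s\in[0,1]$, define
$$M_\theta(\xi,q)=(\theta+\varepsilon\xi,\ \theta^2+2\theta\varepsilon\xi+\varepsilon^2q),\qquad \ell_s(\xi,q)=q-2s\xi+s^2.$$
The map $M_\theta$ is affine and injective, maps $S$ into $S$, and preserves the parabola $q=\xi^2$. Since $\ell_s=(q-\xi^2)+(\xi-s)^2$, we have $-1\le\ell_s\le2$ on $S$. Also $0\le\ell_0\le1$ there.

For $z=(\xi,q)\in S$, direct expansion gives
$$\ell_{\theta+\varepsilon s}(M_{\theta'}z)=\varepsilon^2(q-\xi^2)+\big(\theta'-\theta+\varepsilon(\xi-s)\big)^2.$$
Therefore
$$\ell_{\theta+\varepsilon s}(M_\theta z)=\varepsilon^2\ell_s(z),\tag{4}$$
$$\ell_{\theta+\varepsilon s}(M_{\theta'}z)\ge\delta^2-2\delta\varepsilon\qquad\text{if }|\theta-\theta'|\ge\delta\ge\varepsilon.\tag{5}$$

For the rest of this section, take a rational $\varepsilon\le1/10$, and let $\theta_0=0$ and $\theta_1=1-\varepsilon$. Define three polytopes:
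$$\mathrm{PUSH}=\operatorname{conv}\{(z,M_{\theta_b}z):z\in S,\ b\in\{0,1\}\},$$
$$\mathrm{POP}_b=\{(M_{\theta_b}z,z):z\in S\},\qquad b=0,1.$$
A sequence of these is *admissible* if no prefix contains more pops than pushes. Pops are then matched to pushes as parentheses are. A push has *label* $b$ if it is matched by $\mathrm{POP}_b$. An unmatched push has no label.

The next lemma says that a trajectory must anticipate each label, however late the matching pop occurs.

**Lemma 4.2.** *Every admissible chain has a trajectory. In every trajectory $z(t)=(\xi(t),q(t))$, a push in period $t$ with label $b$ satisfies $|\xi(t)-b|\le2\varepsilon$.*

*Proof.* For existence, apply $M_{\theta_b}$ at each push with label $b$, and $M_{\theta_0}$ at each unlabeled push. Each pop then undoes its matching push.

Now take any trajectory, and a push in period $t$ matched by $\mathrm{POP}_b$ in period $t'$. For some $\mu\in[0,1]$ and $z_1,z_2\in S$,
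$$(z(t-1),z(t))=(1-\mu)(z_1,M_{\theta_b}z_1)+\mu(z_2,M_{\theta_{1-b}}z_2).$$
We prove by induction on $t'-t$ that
$$\ell_s(z(t'))\ge\ell_s(z(t-1))+\frac{\mu}{2\varepsilon^2}\qquad\text{for all }s\in[0,1].\tag{6}$$

Put $s'=\theta_b+\varepsilon s\in[0,1]$. Apply (4), and (5) with $\delta=1-\varepsilon$. Since $\ell_s(z_2)\le2$ and $(1-\varepsilon)(1-3\varepsilon)-2\varepsilon^2\ge1/2$, we obtain
$$\ell_{s'}(z(t))\ge\varepsilon^2\ell_s(z(t-1))+\mu/2.$$
The periods strictly between $t$ and $t'$ split into consecutive shorter blocks, possibly none, each running from a push to its matching pop. By induction, $\ell_{s'}(z(t'-1))\ge\ell_{s'}(z(t))$. Finally, (4) gives $\ell_{s'}(z(t'-1))=\varepsilon^2\ell_s(z(t'))$. This proves (6).

Taking $s=0$ in (6) yields $\mu\le2\varepsilon^2$. The first coordinate of $M_{\theta_b}z_1$ is within $\varepsilon$ of $b$. Thus $|\xi(t)-b|\le\varepsilon+\mu\le2\varepsilon$. ∎

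### 4.3 Labels that cannot be anticipated

Number the pushes $1,2,\dots$ in order of occurrence.

**Lemma 4.3.** *There is a computable admissible sequence with the following property. Every randomized algorithm has probability zero of printing an infinite bit sequence $u_1,u_2,\dots$ such that $u_i$ equals the label of push $i$ for all but finitely many labeled pushes.*

*Proof.* Enumerate the randomized algorithms that print bits. Then enumerate the pairs $(e,k)$, with $e$ an algorithm and $k\ge1$, as *requirements* $1,2,\dots$.

We generate the sequence in stages. The currently unmatched pushes form a stack. Requirement $h$ is assigned the push at height $h$ from the bottom, if there is one.

At stage $N$, consider a requirement $(e,k)$ that is assigned push $i$. Let $Z$ be the event that algorithm $e$ prints $u_1,\dots,u_i$ within $N$ steps and these bits agree with all labels given so far to pushes before $i$. This event depends on at most $N$ coin tosses, so its probability can be computed exactly. Call the requirement *active* if $\Pr(Z)>2^{-k}$.

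If any requirement is active, the one of least height *acts*. It issues $\mathrm{POP}_0$ for every push above its own. It then issues $\mathrm{POP}_b$ for its own push $i$, choosing $b$ so that
$$\Pr(Z\cap\{u_i\ne b\})\ge\tfrac12\Pr(Z)>2^{-k-1}.\tag{7}$$
Whether or not a requirement acts, the stage ends with one push. The resulting sequence is computable and admissible.

The events in (7) for different actions of one requirement are disjoint. Indeed, a later action concerns a later push, and its event $Z$ demands agreement with the earlier label. Each requirement therefore acts finitely often.

Fix a requirement $h=(e,k)$. After some stage, none of the requirements $1,\dots,h$ acts. Since every stage ends with a push, height $h$ is eventually occupied by a push that is never popped. From then on $h$ is never active, since otherwise a requirement at most $h$ would act.

If algorithm $e$ printed an infinite sequence agreeing with all labels with probability greater than $2^{-k}$, then $h$ would be active at all sufficiently late stages. Since $k$ is arbitrary, this probability is zero. To allow finitely many disagreements, apply this conclusion to the countably many algorithms obtained by overwriting a finite prefix of the output. ∎

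**Theorem 4.4. Width two.** *For every rational $\lambda\in(0,1)$ and every $\eta\in(0,1/2)$, there is an instance with five resources, width two, one uncertain coefficient per period, and computable data taking finitely many values, such that:*

*(a) $V=8/(1-\lambda)$ for every $\Gamma\ge0$;*

*(b) the nominal problem has a constant optimal plan;*

*(c) for every $\Gamma>0$, the robust problem is $\eta$-unpredictable.*

*Proof.* Choose a rational $\varepsilon\le1/10$ with $0<2\varepsilon<\eta$. The chain of Lemma 4.3 has a trajectory by Lemma 4.2. Apply Lemma 4.1 with $d=2$, which gives (a) and (b).

From any algorithm predicting inventories, obtain one printing bits by rounding its prediction of $\xi(t)$ at each push to the nearer of $0$ and $1$. Suppose the predictions are eventually within $1/2-\eta$ of some optimal plan. By Lemma 4.2, they are then within $1/2-\eta+2\varepsilon<1/2$ of all but finitely many labels. The rounded bits agree with those labels, which has probability zero by Lemma 4.3. ∎

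In this instance, every subsequential limit supplied by [7, Theorem 5.2] is uncomputable. Thus no algorithm can select horizons and truncated optimal solutions that converge at a computable rate.

The only role of uncertainty in this construction is to exclude activity $0$. Deleting that activity shows that the same threshold holds for nominal problems.

## 5 Extension to periodic data

The data in Theorem 4.4 are generated by an algorithm. We now move that algorithm into the constraints.

**Proposition 5.1.** *Let $Y$ be a compact rational box, let $Q_1,\dots,Q_n\subseteq Y\times Y$ be nonempty rational polytopes, and let $Q_0=\{(z,z):z\in Y\}$. Given a computable sequence in $\{1,\dots,n\}$, there exist:*

- *a computable sequence $o(1),o(2),\dots$, obtained by inserting finitely many zeros before each of its terms;*
- *a computable rational sequence $\bar\chi(0),\bar\chi(1),\dots$ in a unit cube $H$;*
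- *a rational polytope $P\subseteq(H\times Y)^2$.*

*These have the following property. An infinite sequence $(\chi(t),z(t))$ with $\chi(0)=\bar\chi(0)$ has all consecutive pairs in $P$ if and only if $\chi(t)=\bar\chi(t)$ and $(z(t-1),z(t))\in Q_{o(t)}$ for all $t\ge1$.*

*Proof.* We use a machine with finitely many states and two stacks. Each state $p$ designates a stack. A step pops a letter $a$ from that stack. As a function of $(p,a)$, it then pushes a word on the other stack, emits a symbol in $\{0,\dots,n\}$ and changes state. A *sweep* is a maximal run of steps that pop the same stack.

Such a machine can emit the given sequence, padded with zeros, so that every sweep ends with its stack empty. To see this, take a one-tape Turing machine that prints the sequence. Write its configuration as a word in which the scanned letter carries the state. After a blank is added at each end, one move replaces each letter by a function of itself and its two neighbors.

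Keep this word on one stack, above an end marker. A sweep transfers it to the other stack, above a new marker, while applying the rule with two letters buffered in the state. The sweep emits the symbol printed in that move, if any, and otherwise emits zeros. It ends when the old marker is popped. Since the word is reversed, alternate sweeps use the mirrored rule. Let $o(t)$ be the symbol emitted in step $t$.

**Encoding.** Let the letters be $1,\dots,A$. In this proof, put $\delta=1/(A+1)$ and $\varepsilon=\delta/4$. Encode the empty stack by $(0,0)$, and encode pushing $a$ by $M_{a\delta}$. Every stack code has the form $(\xi,\xi^2)$. Encode states by unit vectors. Let $\bar\chi(t)$ consist of the state vector and the two stack codes after $t$ steps.

For each $(p,a)$, define a polytope $P_{p,a}\subseteq(H\times Y)^2$ by these conditions:

- the state vector changes from that of $p$ to that of the successor state;
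- the old value of the designated stack is $M_{a\delta}$ of its new value;
- the other stack is transformed by the maps of the pushed word;
- $(z,z')\in Q_o$, where $o$ is the emitted symbol.

Let $P$ be the convex hull of all the $P_{p,a}$. The "if" assertion is immediate.

**Exactness.** For the converse, suppose that $\chi(t_0)=\bar\chi(t_0)$ at the start of a sweep that ends at time $t_1$. For $t_0\le t\le t_1$, let $p_t$ be the true state, and let $(\xi_t,\xi_t^2)$ be the true code of the stack popped in this sweep. Write $\chi^{\rm st}$ for that stack's two coordinates of $\chi$, and define
$$\Phi_t(\chi)=\ell_{\xi_t}(\chi^{\rm st})+2(1-\chi_{p_t}).$$
This function is affine and at most $4$ on $H$. For $t<t_1$, the true letter $a_t$ popped next satisfies $\xi_t=a_t\delta+\varepsilon\xi_{t+1}$.

On the correct piece $P_{p_t,a_t}$, equation (4) gives $\Phi_t(\chi)=\varepsilon^2\Phi_{t+1}(\chi')$. On a piece with $p\ne p_t$, we have $\Phi_t(\chi)\ge1\ge8\varepsilon^2$. On a piece with $p=p_t$ and $a\ne a_t$, inequality (5) gives $\Phi_t(\chi)\ge8\varepsilon^2$.

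Express the transition from $t$ to $t+1$ as a convex combination of points of the pieces, and let $\mu_t$ be the total weight on incorrect pieces. Then
$$\Phi_t(\chi(t))\ge\varepsilon^2\Phi_{t+1}(\chi(t+1))+4\varepsilon^2\mu_t.$$
We have $\Phi_{t_0}(\chi(t_0))=0$. Also $\Phi_{t_1}(\chi(t_1))\ge0$, because $\xi_{t_1}=0$. Iterating the inequality forces every $\mu_t$ to vanish.

Each transition of the sweep thus lies in the correct piece. Since the maps $M_\theta$ are injective, $\chi(t)=\bar\chi(t)$ throughout the sweep. Induction over sweeps completes the proof. ∎

**Theorem 5.2. Periodic data.** *For every rational $\lambda\in(0,1)$ and every $\eta\in(0,1/2)$, there is a resource allocation instance with rational data of period two and one uncertain coefficient per period, with the following properties. Its value is rational and independent of $\Gamma$. Its nominal problem has a constant optimal plan. For every $\Gamma>0$, it is $\eta$-unpredictable.*

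*Proof.* Apply Proposition 5.1, with $Y=S$, to the chain used in Theorem 4.4. To start at the origin, add one coordinate. Let $P'$ be the convex hull of the single transition $\big(0,(1,\bar\chi(0),0)\big)$ and the transitions $\big((1,p),(1,p')\big)$ with $(p,p')\in P$.

The added coordinate forces a trajectory of the constant chain $P'$ to take the single transition first and to follow $P$ afterwards. Once the first step and the idle steps are deleted, the $z$-parts of these trajectories are exactly the trajectories of the original chain. The periods of the pushes are computable.

Lemma 4.1 now gives an instance of period two, and the rounding argument of Theorem 4.4 applies to it. ∎

## 6 Application to the price of robustness

In resource allocation, (2) gives geometric value convergence because every truncated plan can be continued. We now drop that property.

A *stationary program* maximizes $\sum_{t\ge1}\lambda^{t-1}c\cdot x(t)$ subject to
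$$A_0x(1)\le b_0,\qquad Ax(t)+Bx(t+1)\le b\quad(t\ge1),$$
with all $x(t)$ in one compact box. All data are rational, and the deviations of the coefficients are the same in every period. Each row is protected as in (1), with a common budget $\Gamma$. Write $V(\Gamma)$ for the robust value and $V_N(\Gamma)$ for the value of the $N$-period truncation.

**Theorem 6.1. Attainable value functions.** *Fix a rational $\lambda\in(0,1)$ and an integer $\kappa\ge1$. A function $\varphi:[0,\kappa]\to[0,1]$ equals $V(\cdot)$ for some stationary program that is feasible for all budgets in $[0,\kappa]$ if and only if:*

*(i) $\varphi$ is nonincreasing and is left-continuous on $(0,\kappa]$; and*

*(ii) an algorithm lists exactly the rational pairs $(r,s)$ with $r\in[0,\kappa]$ and $\varphi(r)<s$.*

*Proof.* **Necessity.** The feasible set shrinks as $\Gamma$ grows. If $\Gamma_i\uparrow\Gamma$, optimal plans for the $\Gamma_i$ have a limit point, and it is feasible for $\Gamma$ by continuity of (1). This proves (i).

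With $C$ a rational tail bound as in Section 2.2, we have $V(r)\le V_N(r)+C\lambda^N$. Also $V_N(r)\to V(r)$ by [7, Theorem 5.2]. Thus $V(r)<s$ exactly when $V_N(r)+C\lambda^N<s$ for some $N$. This proves (ii).

**Sufficiency.** Use registers $v,\tau,\omega\in[0,1]$ and $\alpha\in[-1,1]$. In every period, introduce variables $\rho=\rho_1=\dots=\rho_\kappa\in[0,1]$ with $\rho\ge\alpha$, and one uncertain row
$$\sum_{j=1}^\kappa\tilde a_j\rho_j-\kappa\rho-\kappa\omega\le0.$$
Each $\tilde a_j$ has nominal value one and deviation one. The robust row reads $\Gamma\rho\le\kappa\omega$. With $\gamma=\Gamma/\kappa$, these constraints amount to
$$\omega\ge\gamma\max(\alpha,0).\tag{8}$$

Define five instruction polytopes. In each, the new value $\omega'$ is free in $[0,1]$, and the other registers are unchanged except as shown.

| Instruction | Constraint |
|---|---|
| LOAD | $\alpha'=v,\ \tau'=1$ |
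| HALVE | $\tau'=\tau/2$ |
| SUBTRACT | $\alpha'=\alpha-\tau$ |
| PROTECT | $\alpha'\ge\omega$ |
| DOUBLE | $\alpha'\ge2\alpha$ |

For a dyadic $s\in[0,1)$ and integers $i,j\ge0$, the *test* $(s,i,j)$ first sets $\alpha=v-s$, using the first three instructions and the binary expansion of $s$. It then applies PROTECT $j$ times and DOUBLE $i$ times. Under (8), the test can be completed if and only if
$$2^i\gamma^j(v-s)\le1,\tag{9}$$
where $0^0=1$. Indeed, if $v>s$, the left side is a lower bound on the final $\alpha$. When (9) holds, taking equality at each step attains it within the box. If $v\le s$, take $\omega=0$ throughout and $\alpha=0$ after each PROTECT or DOUBLE.

For every rational $r\in[0,\kappa)$ and dyadic $s\in[0,1)$ with $\varphi(r)<s$, schedule these tests:

- if $r=0$, all tests $(s,i,0)$;
- if $r>0$, all tests $(s,i,j)$ with $2^i(r/\kappa)^j\le1$.

By (ii), the tests can be arranged in one infinite computable instruction sequence, with LOAD issued between tests while waiting for the enumeration. We claim that $v$ passes every test exactly when $v\le\varphi(\Gamma)$.

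Suppose that $v\le\varphi(\Gamma)$, and consider a test arising from $(r,s)$. If $\Gamma\ge r$, then $v<s$. If $\Gamma<r$, then $2^i\gamma^j\le1$. In both cases (9) holds.

Suppose that $v>\varphi(\Gamma)$, and choose a dyadic $s$ strictly between them. If $\Gamma=0$, the test $(s,i,0)$ fails for large $i$. Otherwise, left-continuity gives a rational $r\in(0,\Gamma)$ with $\varphi(r)<s$. For each $j$, take the largest scheduled $i$. Then $2^i\gamma^j>\frac12(\Gamma/r)^j$, so (9) fails for large $j$. This proves the claim.

Proposition 5.1 enforces the instruction sequence by stationary rows, with first-period rows fixing $\bar\chi(0)$. Idle steps preserve (8). Finally, let the objective coefficient select a variable that equals $v$ in period one and zero afterwards. The resulting program is feasible for every $\Gamma\in[0,\kappa]$ and has value $\varphi(\Gamma)$. ∎

**Corollary 6.2.** *There is a stationary program with $V_N(0)=V(0)$ for all $N$ such that, for every rational $\Gamma\in(0,1]$, no computable rational sequence tending to zero bounds $|V_N(\Gamma)-V(\Gamma)|$.*

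*Proof.* Following Specker [18], let $\Omega=\sum4^{-e}$, summed over the indices $e\ge1$ of halting machines. This number is computably approximable from below but is not computable.

Apply the construction above with $\kappa=1$ and $\varphi(\Gamma)=1-\Gamma\Omega$. Its objective equals $v\le1$, so $V_N(0)=V(0)=1$. A computable error bound at a rational $\Gamma>0$ would allow $\Omega$ to be computed. ∎

## 7 Conclusions

Neither half of the convergence theorem in [7] can be made effective in general, even for programs specified by finitely many rational numbers. For resource allocation with computable data and a rational budget, a computable optimal plan is guaranteed at width one and can fail to exist at width two. This obstruction concerns exact optimality, since (2) supplies plans with arbitrarily small loss of profit. Our periodic example uses many carried resources, and we have not determined the smallest width at which periodic data can exclude computable optimal plans.
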